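# Relative Domain Transferability at the Optimal Rate: Tight Bounds without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2022) bound the relative domain transferability loss of a pretrained feature extractor by an empirical pseudometric between the domains, plus Rademacher complexities of the whole network class. For the standard fine-tuning classes, we replace these complexity terms by $O(\sqrt{\widehat Rh/n}+h/n)$. Here $\widehat R$ is the best fine-tuned loss on $n$ target examples, $h=k+\ln(3/\delta)$, and $k$ is the number of parameters of the head. There are no further logarithmic factors. The result covers multiclass linear probes and all bounded losses with closed convex sublevel sets, including cases where uniform convergence fails. It also has a dimension-free form governed by the feature norm. For linear probes, we prove that no valid bound, however computed, has a remainder of smaller order, at any error level. A by-product is that empirical risk minimization with max-margin tie-breaking learns halfspaces *properly* at the optimal first-order agnostic rate.

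## 1 Introduction

A pretrained network is often moved to a new domain by freezing its feature extractor and refitting a small head. Xu et al. (2022) measure the outcome by the *relative domain transferability loss* $\tau$: the best fine-tuned target loss minus the source loss. They bound $\tau$ by a pseudometric $d_{\mathcal F_A}$, which decreases when regularization shrinks the class $\mathcal F_A$ of feature extractors. For losses in $[0,1]$, the finite-sample form of their theorem (Theorem 2.9 there) states that, with probability at least $1-\delta$,

$$
\tau\le d_{\mathcal F_A}(\widehat{\mathcal D}_S,\widehat{\mathcal D}_T)+2\,\mathrm{Rad}_{\widehat{\mathcal D}_T}(\mathcal L_{\mathcal G,\mathcal F_A})+4\,\mathrm{Rad}_{\widehat{\mathcal D}_S}(\mathcal L_{\mathcal G,\mathcal F_A})+9\sqrt{\frac{\ln(8/\delta)}{2n}}. \tag{1}
$$

Here $\mathrm{Rad}(\mathcal L_{\mathcal G,\mathcal F_A})$ is the empirical Rademacher complexity of the loss class of the full network.

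Xu et al. show that the population pseudometric can be attained, but they do not examine the remaining terms. Those terms are vacuous for networks that can fit arbitrary labels, and they do not improve when the fine-tuned loss is small. This leaves two questions. *What is the smallest remainder with which transferability can be certified from a sample? Can one find a head that achieves the certified loss?*

We answer both for linear probes, and our upper bound holds much more widely. The starting point is that $\tau$ concerns only the best head. A head whose errors nearly contain those of another head is irrelevant to $\tau$, yet uniform convergence pays for it.

**Technical contributions.**

- We prove a first-order bound on $\tau$ with no logarithmic overhead and no complexity term for $\mathcal F_A$. A head computed from the sample achieves it (Theorem 2.3).
- We prove a matching lower bound against every valid bound, jointly in dimension, sample size, confidence and error level (Theorem 2.5).
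- We verify the hypothesis of the upper bound for quasi-convex losses, multiclass linear probes, and norm-regularized features in any dimension (Section 3).

For binary linear probes on $\mathbb R^p$ at constant confidence, the remainders compare as follows.

| Method | Order of the remainder |
|---|---|
| Xu et al. (2022) | $\mathrm{Rad}(\mathcal L_{\mathcal G,\mathcal F_A})+1/\sqrt n$ |
| Uniform convergence over heads (Li et al., 2001) | $\sqrt{\widehat Rp\ln(e/\widehat R)/n}+p\ln(n/p)/n$ |
| Sampling and discarding (Campi & Garatti, 2011) | $\sqrt{\widehat Rp\ln(e+n\widehat R/p)/n}+p/n$ |
| **This paper (optimal)** | $\sqrt{\widehat Rp/n}+p/n$ |

**Related Work.** It is standard that an independent target sample need only pay for the head class (e.g., Tripuraneni et al., 2020), and we claim no novelty for that step. Uniform convergence cannot then remove the logarithms. They are necessary for halfspaces (Kontorovich & Larsen, 2026) and for large-margin halfspaces (Grønlund et al., 2020; Larsen & Schalburg, 2025).

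Following Hanneke et al. (2024), Mathiasen et al. (2026) obtained the optimal first-order *learning* rate for all binary VC classes. Their learner is improper. It may outperform every head, so its loss does not bound the best head's loss from above, which is what $\tau$ requires. For some VC classes, every proper learner loses a logarithmic factor (Hanneke et al., 2024).

The closest methods use stable compression. Bousquet et al. (2020) and Hanneke & Kontorovich (2021) obtain the optimal dimension and margin bounds for separable data. The latter paper also has a first-order bound, but it requires the entire learning rule to be stable on noisy samples, and empirical risk minimization is not. Campi & Garatti (2011) allow arbitrary examples to be discarded, at the price shown in the table. Chen et al. (2026) determine the sample complexity of testing halfspaces, which corresponds to the zero-error endpoint of our lower bound. To our knowledge, the optimal rate across all error levels was not known, either for certification or for proper learning of halfspaces.

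## 2 Optimal Bounds for Relative Domain Transferability

This section states the main results. Their proofs are in Appendix A.

**Notations.** A feature extractor is a map $f:\mathcal X\to\mathcal Z$. A head $g\in\mathcal G$ incurs loss $\ell(g;z,y)\in[0,1]$ on feature $z$ and label $y$. For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, write

$$
\ell_{\mathcal D}(g\circ f)=\mathbb E_{\mathcal D}\,\ell(g;f(x),y),\qquad R_{\mathcal D}(f)=\inf_{g\in\mathcal G}\ell_{\mathcal D}(g\circ f).
$$

An algorithm $A$ maps a source sample $\widehat{\mathcal D}_S$ to $f_A\in\mathcal F_A$ and $g_A\in\mathcal G$. The target sample $\widehat{\mathcal D}_T$ consists of $n$ i.i.d. draws from $\mathcal D_T$, independent of source training. Following Xu et al. (2022), define

$$
\tau=R_{\mathcal D_T}(f_A)-\ell_{\widehat{\mathcal D}_S}(g_A\circ f_A),\qquad d_{\mathcal F}(\mathcal D,\mathcal D')=\sup_{f\in\mathcal F}|R_{\mathcal D}(f)-R_{\mathcal D'}(f)|.
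$$

The letters $C,c$ denote positive universal constants that may change between occurrences. All maps are assumed measurable.

### 2.1 A Toy Example: Heads That Do Not Matter

Let a head be a point $\theta\in\mathbb R^2$. In both domains, let the label $y$ be uniform on $[0,1]$, with binary digits $y_1,y_2,\dots$. Put $\theta_j=(\cos\frac1j,\sin\frac1j)$, and let $\mathcal K_y$ be the closed convex hull of $\{0\}\cup\{\theta_j:y_j=0\}$. The loss is $\mathbf 1\{\theta\notin\mathcal K_y\}$. Feldman (2016) uses planar examples of this kind.

The loss of $\theta_j$ is the fair bit $y_j$, so almost surely the heads realize every loss pattern on the sample. The Rademacher complexity is therefore $1/2$, and (1) is vacuous for every $n$. However, the single head $0$ is at least as good as every $\theta_j$ on every example. Theorem 2.3 below gives $\tau\le C\ln(3/\delta)/n$ here.

This suggests approximating a head *from one side*: the approximation may correct any number of errors, provided it introduces few new ones.

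### 2.2 Upper Bound with the Optimal Remainder

Our hypothesis is a version of stable sample compression (Bousquet et al., 2020). It concerns only constraints that can be satisfied simultaneously, and places no restriction on the data distribution.

**Definition 2.1 (Stable solver).** A *requirement* is a triple $(z,y,u)\in\mathcal Z\times\mathcal Y\times[0,1)$. A head $g$ *meets* it under $\ell$ if $\ell(g;z,y)\le u$. A finite set of requirements is *$\ell$-feasible* if some head meets all of them under $\ell$. A *stable solver of size $\kappa$ from $\ell^+$ to $\ell^-$* assigns a head $\mathrm{sol}(\Gamma)\in\mathcal G$ to each $\ell^+$-feasible set $\Gamma$, so that:

1. $\mathrm{sol}(\Gamma)$ meets all of $\Gamma$ under $\ell^-$.
2. There is a *basis* $B\subseteq\Gamma$ with $|B|\le\kappa$ such that $\mathrm{sol}(\Gamma')=\mathrm{sol}(\Gamma)$ whenever $B\subseteq\Gamma'\subseteq\Gamma$.

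**Definition 2.2 (Solvability).** Let $k\ge1$, and let $(\ell^s)_{s\in[0,1]}$ be $[0,1]$-valued losses, nondecreasing in $s$, with $\ell^0=\ell$. The family is *$k$-solvable* if, for all $s'<s$, there is a stable solver of size $k/(s-s')^2$ from $\ell^s$ to $\ell^{s'}$.

The main case is the *constant family* $\ell^s=\ell$, for which the definition asks for one stable solver of size $k$. The parameter $s$ is needed only for margins. We write $R^s_{\mathcal D}$ for $R_{\mathcal D}$ computed with $\ell^s$, and set

$$
h=k+\ln(3/\delta),\qquad \Delta(L)=\sqrt{\frac{Lh}{n}}+\frac hn .
$$

**Theorem 2.3.** *Let $(\ell^s)$ be $k$-solvable, let $\delta\in(0,1)$, and put $\widehat R=R^1_{\widehat{\mathcal D}_T}(f_A)$. There is a randomized fine-tuning rule with output $\widehat g\in\mathcal G$ such that, for all $A,\mathcal D_S,\mathcal D_T$ and $n$, with probability at least $1-\delta$,*

$$
\ell_{\mathcal D_T}(\widehat g\circ f_A)\le\widehat R+C\Delta(\widehat R), \tag{2}
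$$

$$
\tau\le\widehat R-\ell_{\widehat{\mathcal D}_S}(g_A\circ f_A)+C\Delta(\widehat R). \tag{3}
$$

*In particular, for a constant family,*

$$
\tau\le d_{\mathcal F_A}(\widehat{\mathcal D}_S,\widehat{\mathcal D}_T)+C\left(\sqrt{\frac{\widehat R\,(k+\ln(3/\delta))}{n}}+\frac{k+\ln(3/\delta)}{n}\right). \tag{4}
$$

**Interpretation:** Inequality (4) has the same leading term as (1). Its remainder involves neither the capacity of the feature extractors nor the source sample size, and it falls to order $h/n$ when fine-tuning fits the target sample. The link to regularization is preserved, because the right side of (3) is at most

$$
\sup_{f\in\mathcal F_A}\Big[R^1_{\widehat{\mathcal D}_T}(f)-R_{\widehat{\mathcal D}_S}(f)+C\Delta\big(R^1_{\widehat{\mathcal D}_T}(f)\big)\Big],
$$

which can only decrease when $\mathcal F_A$ shrinks.

**Corollary 2.4.** *Let $L=R^1_{\mathcal D_T}(f_A)$. With probability at least $1-2\delta$, we have $\ell_{\mathcal D_T}(\widehat g\circ f_A)\le L+C\Delta(L)$. For a constant family, on the same event, the right side of (3) lies between $\tau$ and $\tau+C\Delta(L)$.*

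For a head class with no solver, one can still condition on $f_A$ and apply the usual Rademacher bound. This replaces the remainder in (1) by the smaller quantity $2\,\mathrm{Rad}_{\widehat{\mathcal D}_T}(\mathcal L_{\mathcal G,\{f_A\}})+3\sqrt{\ln(2/\delta)/(2n)}$. The toy example shows that this routine improvement does not imply (4).

### 2.3 Tightness of the Upper Bound

Fix $A$ and $\mathcal D_S$. A *$\delta$-certificate* is any possibly randomized function $U$ of the samples and the trained model such that $\Pr(\tau\le U)\ge1-\delta$ for every $\mathcal D_T$. The right sides of (1), (3) and (4) are examples.

**Theorem 2.5.** *Let $\mathcal X=\mathcal Z=\mathcal G=\mathbb R^p$ with $p\ge4$, let $\mathcal F_A=\{\mathrm{id}\}$, and let $\ell(w;z,y)=\mathbf 1\{y\langle w,z\rangle\le0\}$ for $y\in\{\pm1\}$. Take $k=p$, $\delta\le1/16$ and $n\ge h$. For every $\delta$-certificate $U$ and every $L\in[0,1/2]$, there is a target distribution with $R_{\mathcal D_T}(\mathrm{id})\le L$ such that*

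$$
\Pr\big(U-\tau\ge c\,\Delta(L)\big)\ge\tfrac12 .
$$

**Interpretation:** This loss is $p$-solvable by Proposition 3.1. Together with Corollary 2.4, the theorem shows that the smallest possible worst-case slack of a transferability certificate at error level $L$ is $\Theta(\Delta(L))$. No other discrepancy, complexity measure or debiasing scheme improves its order.

## 3 When Is a Fine-Tuning Class Solvable?

For a linear head $W\in\mathbb R^{K\times p}$ with rows $W_1,\dots,W_K$, define $\mathrm{mar}(W;z,y)=\min_{y'\ne y}\langle W_y-W_{y'},z\rangle$. Ties count as errors, and biases can be absorbed by a constant feature.

**Proposition 3.1.**

*(a) **Quasi-convex losses.** Let heads be parametrized by a nonempty closed convex set $\Theta\subseteq\mathbb R^p$. Suppose every set $\{\theta\in\Theta:\ell(\theta;z,y)\le u\}$ is closed and convex. Then the constant family is $p$-solvable.*

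*(b) **Linear probes.** For $\mathcal G=\mathbb R^{K\times p}$ and $\ell=\mathbf 1\{\mathrm{mar}\le0\}$, the constant family is $(K-1)p$-solvable.*

*(c) **Norm-regularized features.** Suppose $\|z\|_2\le\rho$ on $\mathcal Z$, and let $\mathcal G=\{W:\|W\|_F\le\Lambda\}$ and $\gamma>0$. The family $\ell^s=\mathbf 1\{\mathrm{mar}\le s\gamma\}$ is $k$-solvable with $k=\max\{1,2(\rho\Lambda/\gamma)^2\}$.*

**Interpretation:** Part (a) needs neither a Lipschitz condition nor a bounded parameter set. It includes clipped cross-entropy and clipped squared loss for linear heads, as well as the toy example.

In part (c), $\widehat R$ is the smallest empirical $\gamma$-margin error. The remainder depends on the feature norm, but not on the dimension or the number of classes. It omits both logarithms of the tight uniform margin bound of Larsen & Schalburg (2025). The proof of Theorem 2.5 shows that this remainder is also optimal when $L\ge h/n$.

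For linear probes the fine-tuning rule is explicit. It applies a compression scheme to the correctly classified examples, as in David et al. (2016).

**Corollary 3.2.** *In case (b), take any head, possibly depending on the target sample, and let $\widetilde R$ be its empirical error. Delete the examples it misclassifies. Let $\widehat g$ be the minimum-norm matrix with last row zero and margin at least $1$ on the remaining examples. With probability at least $1-\delta$, simultaneously for all initial heads,*

$$
\ell_{\mathcal D_T}(\widehat g\circ f_A)\le\widehat R+2(\widetilde R-\widehat R)+C\Delta(\widetilde R).
$$

If the initial head minimizes the empirical error, the middle term vanishes. This deterministic proper learner uses neither $L$ nor $\delta$, and it has error $L+O(\Delta(L))$ as in Corollary 2.4. For $K=2$, that matches the classical lower bound for all learners (Devroye et al., 1996, Chapter 14).

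## 4 Conclusions

For linear probes, the optimal remainder in the transferability bound of Xu et al. (2022) has order $\sqrt{Lh/n}+h/n$. The same upper bound holds for quasi-convex losses and, with a margin, for norm-regularized features. These guarantees are statistical: the constants are not optimized, and minimizing empirical classification error is computationally hard in general. For the margin version, we have not proved a matching certification lower bound when $L<h/n$.

# Appendix

## A Proofs

### A.1 One-Sided Approximation

Condition on source training, so that $f_A$ is fixed. Attach an independent uniform threshold $u_i\in[0,1)$ to each target example. The requirements $\xi_i=(f_A(x_i),y_i,u_i)$ are i.i.d. with some law $P$. Define

$$
\mu=nP,\qquad V_s(g)=\{(z,y,u):\ell^s(g;z,y)>u\},\qquad m=\inf_{g\in\mathcal G}\mu(V_0(g)).
$$

Then $\mu(V_s(g))=n\,\ell^s_{\mathcal D_T}(g\circ f_A)\ge m$ for all $s$ and $g$. For $Q\subseteq[n]$, write $\xi_Q=\{\xi_i:i\in Q\}$. We write $P\varphi$ and $\mu\varphi$ for the integrals of a function $\varphi$.

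We use Bernstein's inequality in the following form. A sum of independent $[0,1]$-valued variables with total mean $M$ is at most $M+\sqrt{2Mt}+t$ with probability at least $1-e^{-t}$.

The first lemma combines the subsampling of Clarkson & Shor (1989) with a leave-one-out estimate, in the spirit of Haussler (1995). For a head of error mass about $r$, the cost of approximation depends on $r/\epsilon$. Two-sided approximation would in general involve $n/\epsilon$.

**Lemma A.1.** *Let $\mathrm{sol}$ be a stable solver of size $\kappa>0$ from $\ell^s$ to $\ell^{s'}$, and let $r>0$. There is a measure $\pi$ on $\mathcal G$, of total mass at most one and independent of the sample, such that for all $g\in\mathcal G$ and $0<\epsilon\le r$,*

$$
\pi\big\{g':\mu\big(V_{s'}(g')\setminus V_s(g)\big)\le\epsilon\big\}\ \ge\ \frac12\Big(\frac\epsilon r\Big)^{\kappa}\exp\Big(-\frac{2\kappa\,\mu(V_s(g))}{r}\Big).
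$$

*Proof.* Let $\Pi_0$ be a Poisson process with intensity $(2\kappa/r)\mu$, and define

$$
\pi(\cdot)=\Pr\big(\Pi_0\text{ is }\ell^s\text{-feasible and }\mathrm{sol}(\Pi_0)\in\cdot\,\big).
$$

Fix $g$ and $\epsilon$, and put $V=V_s(g)$. Let $\Pi$ be a Poisson process on $V^c$ with intensity $(2\kappa/\epsilon)\mu$. It is feasible, because $g$ meets all its points. We may construct $\Pi_0$ by retaining each point of $\Pi$ with probability $\epsilon/r$ and adding an independent Poisson process on $V$ with intensity $(2\kappa/r)\mu$.

We claim that

$$
\mathbb E\,\mu\big(V_{s'}(\mathrm{sol}(\Pi))\setminus V\big)\le\epsilon/2. \tag{5}
$$

This is trivial if $\mu(V^c)=0$. Otherwise, take $N+1$ i.i.d. points from $P(\cdot\mid V^c)$. Deleting a point outside a basis leaves the solution unchanged. So at most $\kappa$ points are unmet by the solution of the other $N$. By exchangeability, the expectation in (5), conditional on $\Pi$ having $N$ points, is at most $\kappa\mu(V^c)/(N+1)$. A Poisson variable $N$ with mean $\nu$ satisfies $\mathbb E[1/(N+1)]\le1/\nu$. Taking $\nu=2\kappa\mu(V^c)/\epsilon$ proves (5).

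By Markov's inequality, $\mathrm{sol}(\Pi)$ belongs to the set in the statement with probability at least $1/2$. Given $\Pi$, a fixed basis is retained with probability at least $(\epsilon/r)^\kappa$. Independently, the process on $V$ is empty with probability $\exp(-2\kappa\mu(V)/r)$. When the last two events occur, $\Pi_0$ is feasible and $\mathrm{sol}(\Pi_0)=\mathrm{sol}(\Pi)$. Multiplying the three probabilities proves the lemma. ∎

### A.2 Chaining

A one-sided approximation can be far from the original head, but only by being much better. Since no head has error mass below $m$, this distance is controlled by the original head's excess loss. The next proof uses this observation within a randomized chaining argument of the PAC-Bayesian type (Audibert & Bousquet, 2007). The top link adapts the held-out subset argument of Bousquet et al. (2020).

**Proposition A.2.** *Let the family be $k$-solvable, let $t>0$ and $h=k+t$, and let $\mathrm{sol}$ be the solver from $\ell^1$ to $\ell^{1/2}$. With probability at least $1-e^{-t}$, the following holds for every $Q\subseteq[n]$ such that $\xi_Q$ is $\ell^1$-feasible. Writing $a=n-|Q|$ and $v=\mu(V_{1/2}(\mathrm{sol}(\xi_Q)))$,*

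$$
v\le a+(a-m)_++C\sqrt{(m+h)h}.
$$

*Proof.* **Step 1: scales.** Fix an integer $J\ge1$, to be chosen in terms of $m$ and $h$ only. Set

$$
r=4^Jh,\qquad q=4^{-J},\qquad \epsilon_j=4^{J-j}h,\qquad \lambda_j=2^{j-J}/16\qquad(0\le j\le J).
$$

Let $s_j=\frac12(1-\frac1j)$ for $1\le j\le J$, and let $s_{J+1}=\frac12$. Since $s_{j+1}-s_j\ge1/(4j^2)$, there is a stable solver of size $\kappa_j=16j^4h$ from $\ell^{s_{j+1}}$ to $\ell^{s_j}$. Let $\pi_j$ be its measure from Lemma A.1, with radius $r$.

**Step 2: a good event.** For $\varphi$ with values in $\{-1,0,1\}$, put

$$
X(\varphi)=\sum_{i=1}^n\big(P\varphi-\varphi(\xi_i)\big),\qquad Y_{ij}(\varphi)=\lambda_j\big(P\varphi-\varphi(\xi_i)\big)-\lambda_j^2P|\varphi|.
$$

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E\,e^{Y_{ij}(\varphi)}\le1$. Write $\psi_j(g)$ for the indicator of $V_{s_j}(g)$. Let $I\subseteq[n]$ contain each index independently with probability $q$. Define

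$$
Z_0=\int\exp\Big(\sum_iY_{i0}(\psi_1(g))\Big)\,\pi_1(dg),
$$

$$
Z_j=\iint\exp\Big(\sum_iY_{ij}\big(\psi_{j+1}(g)-\psi_j(g')\big)\Big)\,\pi_{j+1}(dg)\,\pi_j(dg')\qquad(1\le j<J),
$$

$$
Z_J=\mathbb E_I\Big[\mathbf 1\{\xi_I\text{ is }\ell^1\text{-feasible}\}\int\exp\Big(\sum_{i\notin I}Y_{iJ}\big(\psi_{J+1}(\mathrm{sol}(\xi_I))-\psi_J(g')\big)\Big)\,\pi_J(dg')\Big].
$$

Each has expectation at most one. For $Z_J$, this follows by conditioning on $I$ and $(\xi_i)_{i\in I}$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$,

$$
\ln Z_j\le t+(j+1)\ln2\qquad\text{for all }0\le j\le J. \tag{6}
$$

Fix a sample satisfying (6) and any feasible $Q$. All expectations below are over auxiliary randomness only.

**Step 3: the chain.** Let $g_{J+1}=\mathrm{sol}(\xi_Q)$, and write $E_j=V_{s_j}(g_j)$. For $j=J,\dots,1$ in turn, draw $g_j$ from $\pi_j$ conditioned on $\mu(E_j\setminus E_{j+1})\le\epsilon_j$. Then, for $0\le j\le J$,

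$$
\mu(E_{j+1})\le v+\sum_{i=j+1}^J\epsilon_i\le v+\epsilon_j\le v+r .
$$

Put $H=h(1+v/r)=h+4^{-J}v$. By Lemma A.1, the conditioning event at level $j$ has $\pi_j$-measure at least

$$
\tfrac12\,4^{-j\kappa_j}\exp\big(-2\kappa_j(1+v/r)\big)\ge\exp(-56j^5H). \tag{7}
$$

Set $E_0=\emptyset$ and $\varphi_j=\mathbf 1_{E_{j+1}}-\mathbf 1_{E_j}$ for $0\le j\le J$. We have $\mu|\varphi_0|\le v+r=4^JH$. For $j\ge1$, the inequality $\mu(E_j)\ge m$ gives the key estimate

$$
\mu|\varphi_j|=2\mu(E_j\setminus E_{j+1})+\mu(E_{j+1})-\mu(E_j)\le3\epsilon_j+(v-m). \tag{8}
$$

**Step 4: the links.** If a probability law has density at most $e^b$ with respect to a measure $\nu$, Jensen's inequality gives

$$
\mathbb EF\le b+\ln\int e^F\,d\nu. \tag{9}
$$

By (7), for $1\le j\le J$, both the conditional and the marginal law of $g_j$ have density at most $\exp(56j^5H)$ with respect to $\pi_j$. Hence, for $1\le j<J$, the pair $(g_{j+1},g_j)$ has density at most $\exp(112(j+1)^5H)$ with respect to $\pi_{j+1}\otimes\pi_j$. Applying (9) and (6) to $g_1$ and to these pairs gives

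$$
\mathbb E\sum_iY_{ij}(\varphi_j)\le C(j+1)^5H\qquad(0\le j<J). \tag{10}
$$

For the top link, let $B\subseteq Q$ index a basis of $\xi_Q$, with $|B|\le4k$. Independently of the chain, draw $I$ conditioned on $B\subseteq I\subseteq Q$. This event has probability

$$
q^{|B|}(1-q)^a\ge\exp(-6Jk-2qa),
$$

and on it $\mathrm{sol}(\xi_I)=g_{J+1}$. Write $\overline Y_i=\mathbb E\,Y_{iJ}(\varphi_J)$, so that $|\overline Y_i|\le1$. Applying (9) and (6) to the pair $(I,g_J)$ gives

$$
(1-q)\sum_{i\in Q\setminus B}\overline Y_i+\sum_{i\notin Q}\overline Y_i\le56J^5H+6Jk+2qa+t+(J+1)\ln2 .
$$

The left side is at least $(1-q)\sum_i\overline Y_i-|B|-qa$. Since $q\le1/4$,

$$
\mathbb E\sum_iY_{iJ}(\varphi_J)\le C(J+1)^5H+Cqa. \tag{11}
$$

**Step 5: summation.** The head $g_{J+1}$ meets every requirement in $\xi_Q$ under $\ell^{1/2}$. Thus $v-a\le X(\mathbf 1_{E_{J+1}})=\sum_{j=0}^JX(\varphi_j)$. Also $\sum_iY_{ij}(\varphi)=\lambda_jX(\varphi)-\lambda_j^2\mu|\varphi|$. Combining (8), (10) and (11),

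$$
v-a\le\lambda_04^JH+\sum_{j=1}^J\lambda_j\big(3\epsilon_j+v-m\big)+CH\sum_{j=0}^J\frac{(j+1)^5}{\lambda_j}+Cqa .
$$

We have $v\ge m$, $\sum_{j=1}^J\lambda_j\le1/8$, $\lambda_j\epsilon_j=2^{J-j}h/16$, and $\sum_{j\ge0}(j+1)^52^{-j}<\infty$. So, for a universal constant $C_1\ge1$ that does not depend on $J$,

$$
v-a\le\tfrac18(v-m)+C_1\big(2^Jh+2^{-J}(v+a)\big).
$$

Choose $J$ to be the least integer with $2^J\ge8C_1\sqrt{(m+h)/h}$. Then $2^Jh\le C\sqrt{(m+h)h}$. Writing $v+a=(v-m)+(a-m)+2m$ also gives

$$
C_12^{-J}(v+a)\le\tfrac18(v-m)+\tfrac18(a-m)_++\tfrac14\sqrt{mh}.
$$

Therefore

$$
v-a\le\tfrac14(v-m)+\tfrac18(a-m)_++C\sqrt{(m+h)h}.
$$

Substituting $v-m\le(v-a)+(a-m)_+$ and rearranging proves the proposition. ∎

We next remove the unknown quantity $m$. Define $a_s=\min_{g\in\mathcal G}\#\{i:\xi_i\in V_s(g)\}$.

**Lemma A.3.** *In the setting of Proposition A.2, with probability at least $1-2e^{-t}$, every feasible $Q$ satisfies*

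$$
v\le2a-a_0+C\sqrt{(a+h)h}.
$$

*Proof.* Apply Bernstein's inequality to a fixed head with $\mu(V_0(g))\le m+1$. With probability at least $1-e^{-t}$, this gives $a_0\le m+C\sqrt{(m+h)h}$. Feasibility implies $a\ge a_1\ge a_0$, so

$$
(a-m)_+\le a-a_0+C\sqrt{(m+h)h}.
$$

It remains to show that $m+h\le C(a+h)$ on the event of Proposition A.2. This is clear if $m\le a$. If $m>a$, then

$$
m\le v\le a+C\sqrt{(m+h)h}\le a+\tfrac12(m+h)+Ch,
$$

which gives the claim. ∎

### A.3 Proofs of the Upper Bounds

**Proof of Theorem 2.3.** Take $t=\ln(3/\delta)$. For each integer $l\ge1$, restrict the family to $s\in[\frac1{l+1},\frac1l]$ and rescale this interval to $[0,1]$. The resulting family is $l^2(l+1)^2k$-solvable.

Put $b_l=a_{1/l}$. Let $\widehat g_l$ be the head given by Proposition A.2 for the rescaled family, with a largest feasible index set $Q$, so that $a=b_l$. Apply Lemma A.3 with $t+l$ in place of $t$, and note that $l^2(l+1)^2k+t+l\le5l^4h$. With probability at least $1-\sum_l2e^{-t-l}\ge1-2e^{-t}$, for every $l$,

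$$
\mu(V_0(\widehat g_l))\le U_l:=2b_l-b_{l+1}+C_2\,l^4\sqrt{(b_1+h)h},
$$

where $C_2$ is universal and we used $b_l\le b_1$.

The numbers $U_l$ are observable and tend to infinity. Let $\widehat g=\widehat g_l$ for an index minimizing $U_l$. The sum $\sum_{l\ge1}2^{-l}(2b_l-b_{l+1})$ telescopes to $b_1$. Hence

$$
n\,\ell_{\mathcal D_T}(\widehat g\circ f_A)\le\min_lU_l\le\sum_{l\ge1}2^{-l}U_l\le b_1+C\sqrt{(b_1+h)h}. \tag{12}
$$

Now condition on the examples $(x_i,y_i)$ and choose a head with empirical $\ell^1$-loss at most $\widehat R+1/n$. Bernstein's inequality over the thresholds shows that, with probability at least $1-e^{-t}$,

$$
b_1\le n\widehat R+C\sqrt{(n\widehat R+h)h}.
$$

Substituting this into (12) proves (2), with total failure probability at most $3e^{-t}=\delta$.

Since $\widehat g\in\mathcal G$, we have $R_{\mathcal D_T}(f_A)\le\ell_{\mathcal D_T}(\widehat g\circ f_A)$, which gives (3). For a constant family,

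$$
\widehat R-\ell_{\widehat{\mathcal D}_S}(g_A\circ f_A)\le R_{\widehat{\mathcal D}_T}(f_A)-R_{\widehat{\mathcal D}_S}(f_A)\le d_{\mathcal F_A}(\widehat{\mathcal D}_S,\widehat{\mathcal D}_T),
$$

which gives (4). ∎

**Proof of Corollary 2.4.** Apply Bernstein's inequality to a head with population $\ell^1$-loss at most $L+1/n$. With probability at least $1-\delta$, we obtain $\widehat R\le L+C\Delta(L)$, and hence $\Delta(\widehat R)\le C\Delta(L)$. Both claims follow from (2) and (3). ∎

**Proof of Proposition 3.1.** The solvers are the classical minimum-norm and perceptron-type constructions.

(a) Each requirement defines a closed convex subset of $\Theta$. Let $\mathrm{sol}(\Gamma)$ be the unique minimum-norm point of $\Theta$ lying in all these sets. Put $O=\{\theta\in\Theta:\|\theta\|<\|\mathrm{sol}(\Gamma)\|\}$, which is convex.

If $O$ is empty, take $B=\emptyset$. Otherwise, $O$ and the requirement sets have empty intersection. By Helly's theorem, so does a subfamily of at most $p+1$ of them. This subfamily includes $O$, because $\Gamma$ is feasible. Let $B$ consist of its at most $p$ requirements. For $B\subseteq\Gamma'\subseteq\Gamma$, the point $\mathrm{sol}(\Gamma)$ meets $\Gamma'$, and no point of smaller norm does. Uniqueness gives $\mathrm{sol}(\Gamma')=\mathrm{sol}(\Gamma)$.

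(b) Subtracting the last row from every row preserves margins, so we may work in the $(K-1)p$-dimensional space $W_K=0$. Meeting a requirement means $\mathrm{mar}(W;z,y)>0$. For a finite feasible set, rescaling shows that the closed convex sets $\{W:\mathrm{mar}(W;z,y)\ge1\}$ have a common point. Apply the construction in (a) to these sets.

(c) Fix $s'<s$ and order all requirements lexicographically. Start from $W=0$. While some requirement in $\Gamma$ has margin at most $s'\gamma$, take the first one and project $W$ onto the closed convex set $\{W'\in\mathcal G:\mathrm{mar}(W';z,y)\ge s\gamma\}$.

Let $W^*\in\mathcal G$ witness $\ell^s$-feasibility. It belongs to each of these sets. The margin is $\sqrt2\rho$-Lipschitz in $W$, so every step has length at least $(s-s')\gamma/(\sqrt2\rho)$. Each projection reduces $\|W-W^*\|_F^2$ by at least the squared step length. The procedure therefore stops after at most $2(\rho\Lambda/\gamma)^2/(s-s')^2$ steps, at a head meeting $\Gamma$ under $\ell^{s'}$. Deleting requirements that were never selected does not change the run, so the selected ones form a basis. ∎

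**Proof of Corollary 3.2.** The correctly classified examples form a feasible set $Q$ with $a=n\widetilde R$, and $a_0=n\widehat R$. The solver in (b) ignores the thresholds and returns $\widehat g$. Apply Lemma A.3 with $t=\ln(3/\delta)$. ∎

### A.4 Proof of the Lower Bound

**Proof of Theorem 2.5.** Write $R(P)=R_P(\mathrm{id})$ for a target law $P$, and put $\overline U=U+\ell_{\widehat{\mathcal D}_S}(g_A\circ f_A)$. Then $U-\tau=\overline U-R(P)$, and validity means that

$$
\Pr\nolimits_P\big(\overline U<R(P)\big)\le\delta\qquad\text{for every }P. \tag{13}
$$

Source training and internal randomness have the same law under every target, so they do not affect likelihood ratios or total variation distances. Let $e_0$ be the first coordinate vector.

**Case 1: $L\ge h/n$.** We use the second-moment method and the correlation between majority and parity on three bits. Such instances are familiar from Feige (2002) and Daniely et al. (2013).

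Let $b=\lfloor(p-1)/3\rfloor\ge p/6$, and name $3b$ further coordinate vectors $e_{j,i}$, for $j\in[3]$ and $i\in[b]$. Set

$$
\beta=\tfrac12\max\{b,\ln(1/\delta)\}\in[h/16,h],\qquad \varepsilon=\sqrt{\beta/(2Ln)}\le1 .
$$

Under $P_0$, the label is always $1$. With probability $1-2L$ the feature is $e_0$. Otherwise it is

$$
z=(\sigma_1e_{1,i_1}+\sigma_2e_{2,i_2}+\sigma_3e_{3,i_3})/\sqrt3,
$$

with independent uniform signs and indices. Every head errs on at least one of $z$ and $-z$, so $R(P_0)\ge L$.

For $w\in\{\pm1\}^{3\times b}$, put $\chi_w(z)=\prod_j\sigma_jw_{j,i_j}$ and $\chi_w(e_0)=0$. Define $dP_w=(1-\varepsilon\chi_w)\,dP_0$. For signs $x_1,x_2,x_3$,

$$
\operatorname{sign}(x_1+x_2+x_3)=\tfrac12(x_1+x_2+x_3-x_1x_2x_3).
$$

Hence the head $e_0+\sum_{j,i}w_{j,i}e_{j,i}$ has error $2L(\frac12-\frac\varepsilon4)$ under $P_w$. Thus $R(P_w)\le L-L\varepsilon/2$.

Let $\Phi$ be the likelihood ratio of $\mathbb E_wP_w^n$ to $P_0^n$, with $w$ uniform. For independent $w,w'$, put $\omega_j=\frac1b\sum_iw_{j,i}w'_{j,i}$. Then

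$$
\mathbb E_0\Phi^2=\mathbb E\big(1+2L\varepsilon^2\omega_1\omega_2\omega_3\big)^n\le\mathbb E\exp(\beta\omega_1\omega_2\omega_3).
$$

If $\beta=\frac12\ln(1/\delta)$, this is at most $e^\beta=\delta^{-1/2}$. Otherwise $\beta=b/2$. The $\omega_j$ are independent and satisfy $\mathbb Ee^{\lambda\omega_j}\le e^{\lambda^2/(2b)}$. With $G$ a standard Gaussian,

$$
\mathbb Ee^{\beta\omega_1\omega_2\omega_3}\le\mathbb Ee^{\beta^2\omega_2^2/(2b)}=\mathbb Ee^{\beta G\omega_2/\sqrt b}\le\mathbb Ee^{G^2/8}=\frac2{\sqrt3}\le\delta^{-1/2}.
$$

By (13) and Cauchy–Schwarz, $\mathbb E_w\Pr_{P_w}(\overline U<L)\le\delta^{1/4}\le1/2$. So, for some $w$, with probability at least $1/2$,

$$
U-\tau\ge\frac{L\varepsilon}2=\frac12\sqrt{\frac{L\beta}{2n}}\ge c\,\Delta(L).
$$

In this construction every feature has norm one. The exhibited head has norm at most $\sqrt p$, and its scores have absolute value at least $1/\sqrt3$. The argument therefore also applies to Proposition 3.1(c) with $\rho=1$, $\Lambda=\sqrt p$ and $\gamma=1/2$, where $k=8p$. It shows that $\overline U$ exceeds even the optimal margin loss $R^1$ by $c\Delta(L)$.

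**Case 2: $L<h/n$.** Now $\Delta(L)\le2h/n$. We give two targets with $R=0$, forcing slack $c\ln(1/\delta)/n$ and $cp/n$ respectively. The larger of these is at least $ch/n$. This endpoint is essentially due to Chen et al. (2026). We include a short proof based on a hidden Gaussian direction, a device also used by Kong & Valiant (2018).

*Confidence term.* Let $\alpha=\ln(1/\delta)/(4n)\le1/4$. Let $P_1$ be the point mass at $(e_0,1)$, and let $P_0$ flip its label with probability $\alpha$. Then $R(P_1)=0$ and $R(P_0)=\alpha$. By (13),

$$
\Pr\nolimits_{P_1}(\overline U<\alpha)\le\delta(1-\alpha)^{-n}\le\delta e^{2\alpha n}=\sqrt\delta\le\tfrac12 .
$$

*Dimension term.* Let $\alpha=(p-2)/(8n)$. For a unit vector $w\perp e_0$ and $\eta\ge0$, define $P_{w,\eta}$ as follows. The label is $1$. The feature is $e_0$ with probability $1-\alpha$. Otherwise it is $\zeta+\eta w$, where $\zeta$ is standard Gaussian on $\{e_0,w\}^\perp$. By symmetry, $R(P_{w,0})\ge\alpha/2$. For $\eta>0$, the head $e_0+w$ shows that $R(P_{w,\eta})=0$.

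Let $M_\eta=\mathbb E_wP_{w,\eta}^n$ with $w$ uniform, and let $N$ count the features different from $e_0$. The law of their positions does not depend on $\eta$, and $\Pr(N>p-2)\le1/8$ by Markov's inequality.

Condition on these positions, with $1\le N\le p-2$. The joint law of the $N$ features is invariant under orthogonal transformations of $e_0^\perp$. It is therefore obtained from the law of their Gram matrix by a kernel that does not depend on $\eta$. The Gram matrix equals $\Sigma+\eta^2\mathbf 1\mathbf 1^\top$, where $\Sigma$ is an $N\times N$ Wishart matrix with $p-2$ degrees of freedom. Since $N\le p-2$, the matrix $\Sigma$ has a density on the space of symmetric matrices.

Translation is continuous in $L^1$, so the conditional total variation distance between $M_\eta$ and $M_0$ tends to zero as $\eta\to0$. Thus $\mathrm{TV}(M_\eta,M_0)\le1/4$ for some $\eta>0$. By (13), $\Pr_{M_0}(\overline U<\alpha/2)\le\delta$, and hence $\Pr_{M_\eta}(\overline U<\alpha/2)\le1/2$. For some $w$, the target $P_{w,\eta}$ therefore satisfies

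$$
U-\tau\ge\frac\alpha2\ge\frac{p}{32n}
$$

with probability at least $1/2$. ∎
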